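\documentclass[reqno,a4paper,12pt]{amsart}
\numberwithin{equation}{section}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\M{{\mathcal M}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Cheeger partitions of Gaussian mixtures]{Cheeger partitions of Gaussian mixtures \\ with equidistant centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be the equal-weight mixture of $q\ge3$ standard Gaussians on $\R^n$ whose centers are at mutual distance $d$. We determine the $q$-way Cheeger constant of $\mu$, taken over partitions, whenever
$$d\ge 2\sqrt{\log q}+C(\log q)^{3/8},$$
where $C$ is an absolute constant. The only minimizer is the Voronoi partition of the centers, that is, the Bayes classifier. The leading term is sharp: for large $q$ and $n\ge q$, this partition is not a minimizer when $d\le2\sqrt{\log q}+O(1)$. We also prove a multi-bubble theorem for $\mu$. If $d\ge2\sqrt{\log q}+C$, then the Voronoi partition is the unique least-perimeter partition into $q$ cells of equal measure.
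\end{abstract}

\maketitle

\section{Introduction and results}

Let $\mu$ be a finite measure on $\R^n$ with a smooth positive density, which we also call $\mu$. The perimeter of a Borel set $A$ is
$$
P_\mu(A)=\int_{\partial^*A}\mu\,d\mathcal H^{n-1}
$$
if $A$ has locally finite perimeter, and $P_\mu(A)=\infty$ otherwise. It is at most the lower Minkowski content of $A$ \cite{ADG}, with equality for polyhedra.

A \emph{$q$-partition} is a tuple $\Omega=(\Omega_1,\dots,\Omega_q)$ of disjoint Borel sets of positive measure which cover $\R^n$ up to a null set. Its total perimeter is $P_\mu(\Omega)=\frac12\sum_jP_\mu(\Omega_j)$. The \emph{$q$-way Cheeger constant} of a probability measure $\mu$ is
$$
h_q(\mu)=\inf_\Omega\,\max_{1\le j\le q}\frac{P_\mu(\Omega_j)}{\mu(\Omega_j)},
$$
and a minimizer is called a \emph{Cheeger partition}. Thus $h_2$ is the usual Cheeger constant. On graphs, $h_q$ is the sparsest $q$-partition problem \cite{LM}. The variant in which the cells need not cover the space \cite{LOT} is not considered here. A companion to $h_q$ is the \emph{multi-bubble problem}, where $P_\mu(\Omega)$ is minimized under prescribed values of $\mu(\Omega_j)$.

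For the standard Gaussian measure $\gamma$, half-spaces solve the isoperimetric problem \cite{Borell,ST}. Milman and Neeman \cite{MN} solved the multi-bubble problem for $q\le n+1$: the minimizers are the Voronoi cells of $q$ equidistant points. Their inequality has been extended to spaces of positive weighted Ricci curvature \cite{LG}.

Mixtures of well separated Gaussians are not log-concave, and much less is known about them. Isoperimetry for sums of Gaussians was raised in \cite{CMV} and studied in \cite{BDLZ}. Liehr \cite{Liehr} determined $h_2$ and all Cheeger sets for mixtures of two standard Gaussians. For equal weights, he found that the Cheeger cut is the hyperplane bisecting the centers. This hyperplane is also the boundary of the Bayes classifier.

Cheeger problems with density arise as continuum limits of graph clustering \cite{GSBLB}, and Liehr's result suggests a basic question. If a mixture has many components, does the optimal cut, which sees only the density, coincide with the classifier that knows the components? We study this question for
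\begin{equation}\label{eq:mu}
\mu=\frac1q\sum_{i=1}^q\gamma_i,\qquad \gamma_i=\gamma(\cdot-a_i),\qquad |a_i-a_j|=d>0\quad(i\ne j),
\end{equation}
where $a_1,\dots,a_q\in\R^n$, so that $n\ge q-1$. This is the regular simplex code in Gaussian noise; see \cite{Mulgund} for its optimality among codes. The Bayes classifier is the Voronoi partition $V=(V_1,\dots,V_q)$ of the centers. As $q\to\infty$, its error passes from near $1$ to near $0$ in a window of bounded width around $d=2\sqrt{\log q}$. This is the classical capacity threshold for orthogonal signals \cite{Gallager}.

\subsection{Main results}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $t=d/\sqrt2$, define
$$
h_*=\sqrt2\,(q-1)\int_\R\bigl(y\,\Phi(y-t)+\varphi(y-t)\bigr)\,\varphi(y)\,\Phi(y)^{q-2}\,dy .
$$
We will see that $h_*=P_\mu(V_j)/\mu(V_j)=2P_\mu(V)$. Uniqueness is always meant up to null sets and the order of the cells.

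\begin{theorem}\label{thm:1}
There is an absolute constant $C$ with the following property. Let $q\ge3$, let $\mu$ be as in \eqref{eq:mu}, and suppose that
$$
d\ge2\sqrt{\log q}+C(\log q)^{3/8}.
$$
Then $h_q(\mu)=h_*$, and $V$ is the unique Cheeger partition of $\mu$.
\end{theorem}

In particular, $h_q(\mu)$ does not depend on $n$ in this range. For $q=2$, the formula for $h_*$ gives the value $\sqrt{2/\pi}\,e^{-d^2/8}$ found in \cite{Liehr}.

For cells of equal measure we can go down to the capacity threshold, up to an additive constant. The classification error of a partition is
$$
\operatorname{err}(\Omega)=\min_{\pi}\frac1q\sum_i\bigl(1-\gamma_i(\Omega_{\pi(i)})\bigr),
$$
where $\pi$ runs over all permutations. It is minimized only by $V$.

\begin{theorem}\label{thm:2}
There are absolute constants $C,c>0$ with the following property. Let $q\ge3$, let $\mu$ be as in \eqref{eq:mu}, and suppose that $d\ge2\sqrt{\log q}+C$. Then every $q$-partition with $\mu(\Omega_1)=\dots=\mu(\Omega_q)$ satisfies
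$$
P_\mu(\Omega)-P_\mu(V)\ge c\,\bigl(\operatorname{err}(\Omega)-\operatorname{err}(V)\bigr).
$$
In particular, $V$ is the unique least-perimeter partition into $q$ cells of equal measure.
\end{theorem}

The last theorem shows that the term $2\sqrt{\log q}$ in Theorem \ref{thm:1} cannot be lowered.

\begin{theorem}\label{thm:3}
For every $K>0$ there is $q(K)$ such that, if $n\ge q\ge q(K)$ and $0<d\le2\sqrt{\log q}+K$, then the measure \eqref{eq:mu} satisfies $h_q(\mu)<h_*$. Hence $V$ is not a Cheeger partition.
\end{theorem}

Thus, to leading order, the Cheeger partition becomes the Bayes classifier at the separation where classification becomes reliable. For large $q$ and $n\ge q$ there is also a range of $d$ in which $V$ solves the multi-bubble problem but not the Cheeger problem.

We do not determine what happens between the ranges of Theorems \ref{thm:1} and \ref{thm:3}. We also leave open whether $V$ minimizes among equal-measure partitions for all $d>0$. No attempt is made to optimize constants.

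\subsection{Outline and proof approach}
As in \cite{Liehr}, we apply a Gaussian isoperimetric inequality to each component separately. Here it is the Milman--Neeman theorem, which bounds $P_\mu(\Omega)$ from below by a function of the confusion matrix $(\gamma_i(\Omega_j))$.

For two components, the shift inequality describes all such matrices. For $q$ components a new difficulty appears. The lower bound becomes smaller when the errors of a component are concentrated in a few cells, so a competitor may accept more errors in order to concentrate them. Section \ref{sec:iso} bounds this gain by a relative entropy, at an exchange rate of about $\sqrt{2/\log q}$. Section \ref{sec:ent} shows that the relative entropy is at most about $\log q$ times the excess error. A unit of excess error costs about $t$, and comparing $t$ with the product $\sqrt{2\log q}$ gives the threshold. Theorems \ref{thm:1} and \ref{thm:2} are proved in Section \ref{sec:main}, and Theorem \ref{thm:3} in Section \ref{sec:sharp}.

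\section{Isoperimetric inequalities}\label{sec:iso}

\subsection{Preliminaries}
If $n=q-1$, we multiply all cells by $\R$, which changes neither measures nor perimeters. After a rigid motion we may therefore assume that $n\ge q$ and $a_i=te_i$. Then $V_j=\{x_j>x_i\text{ for all }i\le q,\ i\ne j\}$. Put
$$
r=q-1,\qquad \ell=\log r,\qquad \beta=\sqrt{2\log q},\qquad \delta=t-\beta .
$$
In Sections \ref{sec:iso}--\ref{sec:main} we assume that $\delta\ge T$, where $T$ is a sufficiently large absolute constant. The letters $C,c$ denote positive absolute constants which do not depend on $T$ and may change from line to line.

Let $I_\gamma=\varphi\circ\Phi^{-1}$. We use the Gaussian isoperimetric inequality $P_\gamma(A)\ge I_\gamma(\gamma(A))$ and the elementary bounds
\begin{equation}\label{eq:elem}
I_\gamma(p)\ge\tfrac34\min\{p,1-p\},\qquad \varphi(u)\le(1+u_+)\Phi(-u).
\end{equation}

Let $Y$ be the maximum of $r$ independent standard normal variables, let $G$ be a further independent one, and put $W=Y-G$. Then $m:=\E Y\le\beta$. As $q\to\infty$, we have $m-\beta\to0$ and $\operatorname{Var}Y\to0$. Define
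$$
\P(W>s(p))=p,\qquad f(p)=\int_0^ps=\E[W;W>s(p)],\qquad \eps=\P(W>t).
$$
Thus $s(\eps)=t$ and $h_*=\sqrt2f(\eps)$. Moreover $\gamma_i(V_i)=1-\eps$, and $\gamma_i(V_j)=\eps/r$ for $i\ne j$.

\begin{lemma}\label{lem:f}
We have $0<-s'\le\sqrt2/I_\gamma$ and $\eps\le e^{-(t-m)^2/4}\le e^{-\delta^2/4}$. Furthermore, $f(\eps)\le(t+2)\eps$ and
\begin{equation}\label{eq:taylor}
f(p)\ge f(\eps)+t(p-\eps)-2(p-\eps)^2/\eps,\qquad 0<p\le\tfrac12 .
\end{equation}
\end{lemma}
\begin{proof}
The variable $W$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. So the first two claims are Gaussian isoperimetry and concentration. In particular $f''(p)=s'(p)\ge-2/p$ on $(0,\frac12]$. This gives $f(\eps)-t\eps=-\int_0^\eps ps'(p)\,dp\le2\eps$. It also gives \eqref{eq:taylor}, because
\begin{equation}\label{eq:kl}
0\le p\log(p/\eps)-p+\eps\le(p-\eps)^2/\eps .\qedhere
\end{equation}
\end{proof}

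For $b\in\R^q$, let $\Omega^b_j$ be the set where $x_j+b_j$ is the largest of $x_1+b_1,\dots,x_q+b_q$.

\begin{theorem}[Milman--Neeman \cite{MN}]\label{thm:MN}
Let $v\in\R^q$ be a positive probability vector. There is $b$ with $\gamma(\Omega^b_j)=v_j$ for all $j$, and every $q$-partition with $\gamma(\Omega_j)=v_j$ satisfies $P_\gamma(\Omega)\ge P_\gamma(\Omega^b)$.
\end{theorem}

Write $\M(v)=\sqrt2P_\gamma(\Omega^b)$, which is a symmetric function of $v$. The divergence theorem gives $\M(v)=\sum_j\int_{\Omega_j^b}x_j\,d\gamma$.

Suppose that $(G_1,\dots,G_q)$ is a standard Gaussian vector and that $J$ is any random index with law $v$ on the same probability space. Since $G_J+b_J\le\max_j(G_j+b_j)$, we obtain the usual transport inequality
\begin{equation}\label{eq:coupling}
\M(v)\ge\E\,G_J,
\end{equation}
with equality if $J$ is the maximizing index. The choice $b=te_1$ shows that $\sqrt2P_{\gamma_1}(V)=f(\eps)$. By symmetry,
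$$
2P_\mu(V)=\sqrt2f(\eps)=h_*=P_\mu(V_j)/\mu(V_j).
$$

\subsection{An isoperimetric inequality for each component}
For a positive probability vector $v\in\R^q$, put
$$
p=1-v_1,\qquad \mathcal R(v)=\sum_{j\ge2}v_j\log\frac{rv_j}{p}\ge0 .
$$
This measures how unevenly the mass $p$ is spread. Let $p_0=\Phi(-6)$.

\begin{proposition}\label{prop:row}
There are absolute constants $q_0$ and $c_0\in(0,1)$, and numbers $\kappa=\kappa(q)$ with $0<\kappa\le C/\beta$ and $\kappa\ell\le\beta+C$, such that the following holds.
\begin{enumerate}
\item If $p\le p_0$, then $\M(v)\ge f(p)-\kappa\mathcal R(v)$.
\item If $q\ge q_0$, then $\kappa\ell=m-1$ and $s(p_0)\ge m$. If in addition $\max_jv_j\le1-p_0$, then $\M(v)\ge(m-1)p+c_0-\kappa\mathcal R(v)$.
\end{enumerate}
\end{proposition}

The proof uses the Gumbel representation of a discrete law, which is classical in choice theory \cite{Yellott}.

\begin{proof}
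Define $\tau:\R\to\R$ by $\Phi(\tau(u))=\exp(-e^{-u})$. The function $\varphi/\Phi$ is log-concave, since the second derivative of its logarithm at $x$ is $-\operatorname{Var}(G\mid G<x)$. Hence its tail integral $-\log\Phi$ is log-concave, which means that $\tau$ is concave. Differentiation gives
$$
\omega:=-\frac{\tau''}{\tau'}=1-\tau'\Bigl(\tau+\frac{\varphi(\tau)}{\Phi(\tau)}\Bigr)\in[0,1].
$$
As $u\to\infty$, we have $\tau'(u)\sim1/\tau(u)\sim(2u)^{-1/2}$ and $\omega(u)\to0$.

Let $\Gamma$ have the Gumbel distribution function $\exp(-e^{-u})$. Then $\tau(\Gamma)$ is standard normal, and $\tau(\Gamma+\ell)$ has the law of $Y$. The function $m(u)=\E\,\tau(\Gamma+u)$ is increasing and concave, with $m(0)=0$ and $m(\ell)=m$. Fix $u_0\ge1$ with $m(u_0)\ge2$.

\smallskip
\textit{Step 1: a coupling.} With $G$ independent of $\Gamma$, let
$$
F(u)=\max_{\P(A)=p}\E[\tau(\Gamma+u)-G\mid A].
$$
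Then $F$ is increasing and $pF(\ell)=f(p)$. Take independent Gumbel variables $\Gamma_2,\dots,\Gamma_q$, independent of $G$, and put $G_1=G$, $G_j=\tau(\Gamma_j)$ and $u_j=\log(p/v_j)$.

The maximum $\Gamma=\max_{j\ge2}(\Gamma_j-u_j)$ is again Gumbel. It is independent of the maximizing index $J'$, and $\P(J'=j)=v_j/p$. Also $G_{J'}=\tau(\Gamma+u_{J'})$. Let $J=J'$ if $(\Gamma,G)$ lies in the event which is optimal for $F(u_{J'})$, and let $J=1$ otherwise. Then $J$ has law $v$, and \eqref{eq:coupling} gives
$$
\M(v)\ge\sum_{j\ge2}v_jF(u_j).
$$
Therefore (1) follows once we find a number $a$ such that
\begin{equation}\label{eq:onedim}
F(\ell)-F(\ell-x)\le\kappa x-(\kappa-a)(1-e^{-x}),\qquad x\le\ell .
\end{equation}
Indeed, take $x=\ell-u_j=\log(rv_j/p)$, multiply by $v_j$ and sum over $j\ge2$. The terms containing $\kappa-a$ cancel.

\smallskip
\textit{Step 2: proof of \eqref{eq:onedim}.} Let $A=\{\tau(\Gamma+\ell)-G>s(p)\}$ and
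$$
g(x)=\E[\tau(\Gamma+\ell)-\tau(\Gamma+\ell-x)\mid A],\qquad a=g'(0)>0.
$$
The function $g$ is convex, vanishes at $0$, and bounds the left side of \eqref{eq:onedim} from above. Since $\P(A\mid\Gamma)$ increases with $\Gamma$, conditioning on $A$ lowers the mean of every decreasing function of $\Gamma$. With $\bar\omega(u)=\sup_{u'\ge u}\omega(u')$, this gives
$$
a\le\E\,\tau'(\Gamma+\ell),\qquad g''(x)\le\E\,(\bar\omega\tau')(\Gamma+\ell-x).
$$
We have $\tau'(\ell+u)\le(1+e^{-u})\tau'(\ell)$ and $\E e^{-\Gamma}=1$. By dominated convergence, as $q\to\infty$ and uniformly in $p$,
$$
a\le\frac{1+o(1)}\beta,\qquad \sup_{x\le2}g''(x)=\frac{o(1)}\beta .
$$

Let $q$ be large and set $\kappa=(m-1)/\ell=(2+o(1))/\beta$. Then $g''(x)\le(\kappa-a)e^{-x}$ for $x\le2$, and integrating twice proves \eqref{eq:onedim} there.

For $2\le x\le\ell$ it suffices to bound the left side of \eqref{eq:onedim} by the affine function $\kappa x-\kappa+a$. For large $q$, this function is at least $m-2$ on $[\ell-u_0,\ell]$. We have
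$$
g(2)=2a+o(1/\beta)\le\kappa+a,\qquad g(\ell-u_0)\le m-m(u_0)\le m-2 .
$$
So convexity settles the interval $[2,\ell-u_0]$.

On $[\ell-u_0,\ell]$, the left side of \eqref{eq:onedim} is at most
$$
F(\ell)-F(0)=\frac1p\int_0^p\bigl(s+\sqrt2\,\Phi^{-1}\bigr).
$$
The integrand is nondecreasing by Lemma \ref{lem:f}. Moreover $s(p_0)=m+6+o(1)$, since $\operatorname{Var}Y\to0$. Hence $F(\ell)-F(0)\le m+6-6\sqrt2+o(1)\le m-2$. This proves \eqref{eq:onedim} for $q\ge q_0$.

For $q<q_0$, both $a$ and $\sup_{x\le\ell}g''$ are at most $\E\tau'(\Gamma)$. With $\kappa=(1+q_0)\E\tau'(\Gamma)$, we get $g''(x)\le(\kappa-a)e^{-x}$ for all $x\le\ell$, and \eqref{eq:onedim} follows again.

\smallskip
\textit{Step 3: proof of (2).} Apply the Gumbel construction to all $q$ coordinates, now with $u_j=\log(1/v_j)\ge p_0$, and let $J$ be the maximizing index. This gives $\M(v)\ge\sum_jv_jm(u_j)$.

For large $q$, the concave function $m(u)-\kappa u$ equals $0$ at $0$, is at least $1$ at $u_0$, and equals $1$ at $\ell$. For $u\ge\ell$ it is at least $1-\kappa(u-\ell)$. Therefore
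$$
m(u)-\kappa u\ge\min\{u/u_0,1\}-\kappa e^u/r,\qquad u\ge0 .
$$
Summing gives $\M(v)\ge\kappa\sum_jv_ju_j+p_0/u_0-2\kappa$. Since $\sum_jv_ju_j\ge p\ell-\mathcal R(v)$, claim (2) holds with $c_0=p_0/(2u_0)$ after enlarging $q_0$.
\end{proof}

\section{An entropy inequality for confusion matrices}\label{sec:ent}

From now on, expectations of functions of $x$ are taken with respect to $\gamma$. Let $Z_i=e^{tx_i-t^2/2}$, so that $\gamma_i=Z_i\gamma$. For a $q$-partition $\Omega$ with labelled cells, define
\begin{gather*}
M_{ij}=\E[Z_i;\Omega_j],\qquad \eps_i=\sum_{j\ne i}M_{ij},\qquad c_j=\sum_{i\ne j}M_{ij},\\
\Delta_i=\eps_i-\eps,\qquad \Delta=\sum_i\Delta_i .
\end{gather*}
All entries $M_{ij}$ are positive. When an index $j$ is fixed, we write
$$
y=\max_{i\ne j}x_i,\qquad z=\max_{i\ne j}Z_i,\qquad S=\sum_{i\ne j}Z_i ,
$$
where $i$ ranges over $\{1,\dots,q\}$, and
$$
D_j^+=\E[z-Z_j;\Omega_j\setminus V_j],\qquad D_j^-=\E[Z_j-z;V_j\setminus\Omega_j].
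$$
On $\Omega_j\cap V_k$ with $k\ne j$, the integrand of $D_j^+$ equals $Z_k-Z_j$, and that of $D_k^-$ is at most $Z_k-Z_j$. Hence
\begin{equation}\label{eq:D}
\sum_jD_j^+=\Delta,\qquad \sum_jD_j^-\le\Delta .
\end{equation}
In particular $\Delta\ge0$, with equality only if $\Omega=V$.

Fix $j$, and condition on $y$ and on the index $k$ which attains it. This index is uniformly distributed and independent of $y$. The variables $U_i=Z_i/z$, $i\ne j,k$, are then independent, take values in $[0,1]$, and have mean
\begin{equation}\label{eq:nu}
\nu=\nu(y)=\frac{\Phi(y-t)}{z\,\Phi(y)}=\frac{\Phi(y-t)}{\varphi(y-t)}\cdot\frac{\varphi(y)}{\Phi(y)} .
\end{equation}
The function $\nu$ is decreasing, because $\varphi/\Phi$ is $1$-Lipschitz. Since $(r-1)\E[\nu z]=\E[S-z]\le r\eps$, we have
\begin{equation}\label{eq:nuz}
\E[\nu z]\le2\eps .
\end{equation}

\subsection{Estimates near the interfaces}
Let $V_j^+=\{x_j>y-2/t\}$.

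\begin{lemma}\label{lem:wall}
Fix $j$.
\begin{enumerate}
\item We have $\E[S;V_j]=\eps$ and $\E[S;Z_j>\theta z]\le\eps/\theta$ for $0<\theta\le1$. Moreover, $\E[S;V_j^+]\le C\eps$ and $P_{S\gamma}(V_j^+)\le Ct\eps$.
\item If $\xi$ is a function of $(x_i)_{i\ne j}$, $L>0$, and $A$ is a Borel set, then
$$
\E\bigl[(|\xi|-L|Z_j-z|)_+;A\bigr]\le\frac CL\,\E\bigl[\xi^2/z;A\cup V_j^+\bigr].
$$
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $Q(u)=\E[S;x_j>y-u]$. For any $i\ne j$ this equals $r\gamma_i(V_j-ue_j)$. So $Q(0)=\eps$, and $Q$ is log-concave by Pr\'ekopa's theorem.

The boundary of $V_j$ is the graph $x_j=y$, and $|\nabla y|=1$. Hence
$$
\sqrt2f(\eps)=qP_\mu(V_j)=\sqrt2\,\E[(S+z)\varphi(y)]=\sqrt2\bigl(Q'(0)+\E\varphi(y-t)\bigr).
$$
Here $\E\varphi(y-t)$ is the density of $W$ at $t$. By Lemma \ref{lem:f} it is at least $I_\gamma(\eps)/\sqrt2$, which exceeds $2\eps$ for large $T$. Since $f(\eps)\le(t+2)\eps$, we obtain $Q'(0)\le t\eps$. Log-concavity now gives $Q'(u)\le tQ(u)$ and $Q(u)\le\eps e^{tu}$ for $u\ge0$. This proves (1), as $P_{S\gamma}(V_j^+)=\sqrt2Q'(2/t)$.

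(2) Where $|x_j-y|>1/t$ we have $|Z_j-z|\ge z/2$, so the integrand is at most $\xi^2/(2Lz)$.

For $x_j=y+u$ with $|u|\le1/t$ we have $|Z_j-z|\ge zt|u|/2$. Integrating in $x_j$ over this range gives at most
$$
\frac{2\xi^2}{Lzt}\,\sup_{|u|\le1/t}\varphi(y+u).
$$
The supremum is at most $Ct\int_{y-2/t}^{y+2/t}\varphi$. Indeed, starting at the maximum point and moving a distance $1/t$ in the direction of the origin, $\varphi$ stays above $e^{-1/2}$ times its initial value. This proves (2).
\end{proof}

The next lemma strengthens the inequality $\Delta\ge0$ by truncating the large terms.

\begin{lemma}\label{lem:bayes}
Let $\hat\Delta_i=\min\{\Delta_i,16\eps\}$. Then
$$
\frac1{32\eps}\sum_i\hat\Delta_i^2\le\sum_i\hat\Delta_i\le\Delta .
$$
\end{lemma}
\begin{proof}
Let $\theta_i=-\hat\Delta_i/(16\eps)\ge-1$ and $b_i=1+\theta_i$. Then $b_i\hat\Delta_i=b_i\Delta_i$, and
$$
-\sum_ib_i\Delta_i=\sum_{j\ne k}\E[b_jZ_j-b_kZ_k;\Omega_j\cap V_k]\le\sum_{j\ne k}\E[(b_jZ_j-b_kZ_k)_+;V_k].
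$$
Only pairs with $b_j>b_k$ contribute. The integrand is then at most $(b_j-b_k)Z_j$, and it vanishes unless $(b_k/b_j)z<Z_j\le z$.

We have $\E[Z_j;V_k]=\eps/r$. Lemma \ref{lem:wall}(1) also gives $\E[Z_j;\theta z<Z_j\le z]\le\eps(1/\theta-1)$. By symmetry in $k$, the term with indices $j,k$ is therefore at most
$$
\frac\eps r\,(b_j-b_k)\min\Bigl\{1,\frac{b_j-b_k}{b_k}\Bigr\}\le\frac{8\eps}r(\theta_j^2+\theta_k^2).
$$
For the last step, note that the minimum is at most $4(b_j-b_k)$ if $b_j\ge\frac12$, while $b_j-b_k\le\frac12\le2\theta_j^2$ otherwise. Summation yields $\sum_i(1+\theta_i)\hat\Delta_i\ge-8\eps\sum_i\theta_i^2$, which is the first inequality. The second is immediate.
\end{proof}

\subsection{The entropy inequality}
We measure the unevenness of the errors in the $j$th column by
$$
\mathcal C_j=\sum_{i\ne j}M_{ij}\log\frac{rM_{ij}}{c_j}.
$$

\begin{proposition}\label{prop:ent}
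Every $q$-partition satisfies
$$
\sum_j\mathcal C_j\le(\ell+C)\Delta+C\eps\,\#\{j:c_j<\eps/2\}.
$$
\end{proposition}

\begin{proof}
Fix $j$. A bar denotes the average over the $r$ indices $i\ne j$.

\smallskip
\textit{Step 1: linearization.} Let $\alpha=\frac1{20}$ and
$$
\psi(\lambda)=(e^{\lambda/2}-1)^2,\qquad g(\lambda)=e^\lambda-1-\tfrac14\psi(\lambda).
$$
Note that $g(\lambda)\ge2(e^{\lambda/2}-1)\ge\lambda$ and $g'(\lambda)\le e^\lambda+1$. The numbers $w_i=rM_{ij}/c_j$ have average $1$. Put
$$
\lambda_i^0=\log\max\{w_i,\alpha\},\qquad \eta=\overline{\psi(\lambda^0)}\le2,\qquad \lambda_i=\lambda_i^0+\alpha\eta .
$$
Since $\psi(\log\alpha)\ge\frac12$, we have $1\le\overline{e^{\lambda^0}}\le1+2\alpha\eta$. The bound on $g'$ then gives $\overline{g(\lambda)}\le(2\alpha-\frac14+3\alpha)\eta=0$. On $[\log\alpha,\infty)$, both $\lambda^2$ and $e^\lambda-1-\lambda$ are at most $C\psi(\lambda)$. Altogether,
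\begin{equation}\label{eq:lambda}
\begin{gathered}
\log\alpha\le\lambda_i\le\ell+1,\qquad \overline{e^\lambda}\le2,\qquad \overline{g(\lambda)}\le0,\\
\overline{\lambda^2}\le C\eta,\qquad 0\le-\overline\lambda\le C\eta .
\end{gathered}
\end{equation}
Let $\xi=\sum_{i\ne j}\lambda_iZ_i$ and $\xi^0=\xi-\overline\lambda S\ge\xi$. Because $\log w_i\le\lambda_i^0$,
\begin{equation}\label{eq:lin}
\mathcal C_j\le\E[\xi;\Omega_j]-\alpha\eta c_j .
\end{equation}

By symmetry $\E[\xi^0;V_j]=0$, so
$$
\E[\xi;\Omega_j]\le\E[-\xi^0;V_j\setminus\Omega_j]+\E[\xi;\Omega_j\setminus V_j].
$$
Let $K\ge4$ and $L=\ell+K$. It follows that
\begin{equation}\label{eq:split}
\E[\xi;\Omega_j]\le KD_j^-+LD_j^++E_1+E_2,
\end{equation}
where
$$
E_1=\E\bigl[(|\xi^0|-K|Z_j-z|)_+;V_j\bigr],\qquad E_2=\E\bigl[(\xi-L|Z_j-z|)_+;V_j^c\bigr].
$$
We will show that $E_1+E_2\le C\eta\eps/K$.

\smallskip
\textit{Step 2: second moments.} Condition on $x_j$ and on the unordered set $\{x_i\}_{i\ne j}$. Then $\xi^0$ is a centered sum over a uniformly random permutation. Its conditional second moment is
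$$
\frac1{r-1}\sum_{i\ne j}(\lambda_i-\overline\lambda)^2\sum_{i\ne j}(Z_i-\overline Z)^2\le C\eta\,zS .
$$
Lemma \ref{lem:wall} gives $E_1\le C\eta\eps/K$.

Let $\theta=K/(2L)$ and $A=\{Z_j>\theta z\}\cup\{y<0\}$. We have $\E[S;y<0]=r2^{1-r}\Phi(-t)\le\eps$. So the same lemma bounds the contribution of $A$ to $E_2$ by $C\eta\eps/(L\theta)\le C\eta\eps/K$.

\smallskip
\textit{Step 3: exponential moments.} Outside $A$ we have $y\ge0$ and $L|Z_j-z|\ge(\ell+K/2)z$. Condition on $y\ge0$ and on the maximizing index $k$, as in \eqref{eq:nu}. With $u=(\log2)/t$, the log-concavity of $\Phi$ and \eqref{eq:elem} give
$$
\frac{\E[U_i;U_i\le\frac12]}{\nu}=\frac{\Phi(y-t-u)}{\Phi(y-t)}\ge\frac{\Phi(-t-u)}{\Phi(-t)}\ge e^{-u(1+t+u)}\ge\frac14 .
$$
By convexity, $e^{\lambda U}-1\le U(e^\lambda-1)$ for $U\in[0,1]$. For $U\le\frac12$ this improves to
$$
e^{\lambda U}-1\le2U(e^{\lambda/2}-1)=U(e^\lambda-1-\psi(\lambda)).
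$$
Hence $\E e^{\lambda U_i}\le1+\nu g(\lambda)$ for all real $\lambda$.

Write $\xi/z=\lambda_k+X$, where $X=\sum_{i\ne j,k}\lambda_iU_i$. By \eqref{eq:lambda}, the conditional expectations satisfy
$$
\E e^X\le e^{-\nu g(\lambda_k)}\le e^{-\nu\lambda_k},\qquad \E X=\nu(r\overline\lambda-\lambda_k).
$$
Since $\lambda_k\ge\log\alpha$ and $\lambda_k^2\le r\overline{\lambda^2}$, we conclude that
$$
\E[e^X-1-X]\le C\nu\lambda_k^2-\nu r\overline\lambda\le Cr\nu\eta .
$$
For $a\ge1$ one has $(X-a)_+\le Ce^{-a}(e^X-1-X)$. We take $a=\ell+K/2-\lambda_k\ge1$ and obtain
$$
\E\bigl[(\xi-(\ell+K/2)z)_+\bigm|y,k\bigr]\le Ce^{\lambda_k-K/2}\,\eta\,\nu z .
$$
Now average over $k$ and $y$, using \eqref{eq:lambda} and \eqref{eq:nuz}. The contribution of $A^c$ to $E_2$ is at most $Ce^{-K/2}\eta\eps$.

\smallskip
Combining these bounds with \eqref{eq:lin} and \eqref{eq:split}, we get
$$
\mathcal C_j\le KD_j^-+(\ell+K)D_j^++(C\eps/K-\alpha c_j)\eta .
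$$
Fix $K$ so large that $C/K\le\alpha/2$. The last term is then nonpositive if $c_j\ge\eps/2$, and it is always at most $\alpha\eps$. Summing over $j$ and using \eqref{eq:D} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:1} and Theorem \ref{thm:2}}\label{sec:main}

Let $M_i$ be the $i$th row of $M$, and let $\mathcal R_i=\sum_{j\ne i}M_{ij}\log(rM_{ij}/\eps_i)$. Theorem \ref{thm:MN}, applied to each $\gamma_i$, gives
\begin{equation}\label{eq:start}
\sqrt2\,q\bigl(P_\mu(\Omega)-P_\mu(V)\bigr)\ge\sum_i\M(M_i)-qf(\eps).
\end{equation}
The row and column entropies are related by
\begin{equation}\label{eq:rowcol}
\sum_i\mathcal R_i=\sum_j\mathcal C_j+\sum_jc_j\log c_j-\sum_i\eps_i\log\eps_i .
\end{equation}

Since $q\mu(\Omega_j)=1-\eps_j+c_j$, the last two sums cancel when the cells have equal measure. In the Cheeger problem they do not. A cell can collect points at which many components are comparably likely, and this costs very little in $\Delta$. The next lemma shows that it costs perimeter.

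In the lemma and in Proposition \ref{prop:local}, $B\ge1$ is a parameter, and $C$ and $T$ may depend on it. We put $\Lambda=t/\delta\ge1$.

\begin{lemma}\label{lem:crowd}
Fix $j$ and let $N=S/z$. If a Borel set $A$ satisfies $\E[S;A]\le B\Lambda\eps$ and $P_{S\gamma}(A)\le Bt\eps$, then
$$
\E[SN;A]\le C\Lambda^{5/2}\beta\,\eps .
$$
\end{lemma}
\begin{proof}
Let $y_1=\beta+\delta/2=t-\delta/2$. Let $\chi$ be the piecewise affine function equal to $1$ on $(-\infty,y_1]$ and to $0$ on $[y_1+1,\infty)$. Put $Z'=\sum_{i\ne j}Z_ie_i$ and consider the vector field $X=\chi(y)Z'/|Z'|$. We have
$$
\operatorname{div}\frac{Z'}{|Z'|}\ge\frac{tS}{|Z'|}-t,\qquad Z'\cdot\nabla\log(S\gamma)\ge-yS,\qquad \frac S{|Z'|}\ge\sqrt N .
$$
Therefore
$$
\operatorname{div}X+X\cdot\nabla\log(S\gamma)\ge\tfrac12\delta\sqrt N\,\mathbf 1_{\{y\le y_1\}}-2t .
$$
The field is locally Lipschitz, $|X|\le1$, and the left side grows at most linearly. So the integral of the left side over $A$ against $S\gamma$ is at most $P_{S\gamma}(A)$. This gives
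\begin{equation}\label{eq:sqrtN}
\E[S\sqrt N;A\cap\{y\le y_1\}]\le C\Lambda^2\eps .
\end{equation}

It remains to discard large values of $N$. Given $y$, the variable $N-1$ is the sum of the $U_i$. Chernoff's bound gives $\P(N>L+1\mid y)\le(er\nu/L)^L$. Also $SN\le r^2z$. Hence
\begin{equation}\label{eq:chernoff}
\E[SN;N>L+1\mid y]\le\nu z\quad\text{if }L\ge e\text{ and }(er\nu/L)^{L-1}\le q^{-3}.
\end{equation}
By \eqref{eq:nu}, we have $\nu(y)\le\varphi(y)/((t-y)\Phi(y))$ for $y<t$. We distinguish three ranges of $y$. Define $y_0$ by $\Phi(y_0)^{r-1}=q^{-2}$, so that $y_0\le\beta$ and $\Phi(y_0)\ge\frac19$.

If $y>y_1$, then $r\nu\le r\nu(y_1)\le e^{-\beta\delta/2}$. So \eqref{eq:chernoff} applies with $L=1+3\beta$.

If $y_0\le y\le y_1$, we use \eqref{eq:elem} and $\Phi(-y_0)\le-\log\Phi(y_0)=\beta^2/(r-1)$. They give $r\nu\le r\nu(y_0)\le C\beta^3/\delta\le C\Lambda\beta^2$. So \eqref{eq:chernoff} applies with $L=C\Lambda\beta^2$ for a suitable $C$.

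Finally, $\E[SN;y<y_0]\le r^2\Phi(y_0-t)\Phi(y_0)^{r-1}\le\Phi(y_0-t)\le2\eps$. The last step uses $\eps\ge\Phi(y_0-t)\P(Y>y_0)$.

Together with \eqref{eq:nuz} and \eqref{eq:sqrtN}, this yields
$$
\E[SN;A]\le C\beta\cdot B\Lambda\eps+(C\Lambda\beta^2)^{1/2}\cdot C\Lambda^2\eps+4\eps .\qedhere
$$
\end{proof}

\begin{proposition}\label{prop:local}
For every $B\ge1$ there is $T$ with the following property. Let $\delta\ge T\beta^{3/4}$, and let $\Omega$ be a $q$-partition with $P_\mu(\Omega_j)\le Bh_*\mu(\Omega_j)$ for all $j$. Then, after relabelling the cells,
$$
P_\mu(\Omega)-P_\mu(V)\ge\Delta/q .
$$
\end{proposition}
\begin{proof}
The assumption on $\delta$ gives $t\le2\delta^{4/3}$ and $\Lambda\le2\delta^{1/3}$. By Lemma \ref{lem:f}, $h_*\le2t\eps$, and $t\sqrt\eps$ is as small as we wish when $T$ is large.

\smallskip
\textit{Step 1: each cell contains one component.} Gaussian isoperimetry gives
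\begin{equation}\label{eq:cell}
\sum_iI_\gamma(M_{ij})\le qP_\mu(\Omega_j)\le2Bt\eps\sum_iM_{ij}.
\end{equation}
By \eqref{eq:elem}, every column of $M$ must have an entry larger than $\frac12$. Every row has at most one such entry. So we can relabel the cells in such a way that $M_{jj}>\frac12$ for all $j$.

Now \eqref{eq:cell} gives $\frac34(\eps_j+c_j)\le2Bt\eps(1+c_j)$. Hence $\eps_j+c_j\le Ct\eps\le\sqrt\eps$ and $qP_\mu(\Omega_j)\le Ct\eps$. For $p\le\sqrt\eps\le e^{-\delta^2/8}$ we have $I_\gamma(p)\ge c\delta p$. Using \eqref{eq:cell} once more, we obtain
\begin{equation}\label{eq:apriori}
\eps_j+c_j\le C\Lambda\eps .
\end{equation}

\smallskip
\textit{Step 2: the column sums.} We have $\E[S;\Omega_j]=c_j$ and $P_{S\gamma}(\Omega_j)\le qP_\mu(\Omega_j)$. So Lemma \ref{lem:crowd} applies to $\Omega_j$ with a larger parameter. By Lemma \ref{lem:wall}(1) it also applies to $V_j^+$. Lemma \ref{lem:wall}(2) with $\xi=S$ then gives, for every $L>0$,
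$$
|c_j-\eps|\le\E[S;\Omega_j\triangle V_j]\le L(D_j^++D_j^-)+\frac{C\Lambda^{5/2}\beta\,\eps}L .
$$
Optimizing in $L$ and using \eqref{eq:D}, we find
\begin{equation}\label{eq:cj}
\frac1\eps\sum_j(c_j-\eps)^2\le C\Lambda^{5/2}\beta\,\Delta .
\end{equation}

\smallskip
\textit{Step 3: conclusion.} Since $\sum_jc_j=\sum_i\eps_i$, inequality \eqref{eq:kl} bounds the difference of the last two sums in \eqref{eq:rowcol} by the left side of \eqref{eq:cj}. Four times the same quantity bounds $\eps\,\#\{j:c_j<\eps/2\}$. Hence Proposition \ref{prop:ent} and the bounds on $\kappa$ give
$$
\kappa\sum_i\mathcal R_i\le\kappa(\ell+C\Lambda^{5/2}\beta)\Delta\le(\beta+C\Lambda^{5/2})\Delta .
$$
By \eqref{eq:apriori} we have $\Delta_i^2\le\hat\Delta_i^2+C\Lambda\eps(\Delta_i-\hat\Delta_i)$. So Lemma \ref{lem:bayes} gives $\sum_i\Delta_i^2\le C\Lambda\eps\Delta$, and \eqref{eq:taylor} yields
$$
\sum_if(\eps_i)\ge qf(\eps)+(t-C\Lambda)\Delta .
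$$
All $\eps_i$ are at most $\sqrt\eps\le p_0$. Thus \eqref{eq:start} and Proposition \ref{prop:row}(1) imply
$$
\sqrt2\,q\bigl(P_\mu(\Omega)-P_\mu(V)\bigr)\ge(t-\beta-C\Lambda^{5/2})\Delta\ge(\delta-C\delta^{5/6})\Delta .
$$
For large $T$, the last factor is at least $\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The assumption on $d$ says that $\delta\ge T\beta^{3/4}$. All cells of $V$ have ratio $h_*$. Suppose that all cells of $\Omega$ have ratio at most $h_*$. Summing over the cells gives $2P_\mu(\Omega)\le h_*=2P_\mu(V)$. Proposition \ref{prop:local} with $B=1$ shows that $\Delta=0$ after relabelling, so $\Omega=V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Since $\Delta/q\ge\operatorname{err}(\Omega)-\operatorname{err}(V)$ for every labelling, it suffices to find one labelling with $P_\mu(\Omega)-P_\mu(V)\ge c\Delta/q$. The matrix $M$ is doubly stochastic. So we may label the cells in such a way that every entry larger than $\frac12$ lies on the diagonal. Let $q_1\ge q_0$ be a large absolute constant.

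\smallskip
\textit{Case 1: $q\ge q_1$.} Here $c_j=\eps_j$, and Lemma \ref{lem:bayes} gives $\eps\,\#\{j:\eps_j<\eps/2\}\le128\Delta$. By \eqref{eq:rowcol} and Proposition \ref{prop:ent},
\begin{equation}\label{eq:bal}
\kappa\sum_i\mathcal R_i\le(m-1+C\kappa)\Delta .
\end{equation}
Define $\tilde f(p)=f(p)-(m-1)p$ and $\vartheta=\tilde f'(\eps)=t-m+1\ge\delta$. Put
$$
\chi_i=\M(M_i)+\kappa\mathcal R_i-(m-1)\eps_i-\tilde f(\eps).
$$
We claim that
\begin{equation}\label{eq:chi}
\chi_i\ge\vartheta\hat\Delta_i-\frac2\eps\hat\Delta_i^2+\frac{c_0}2(\Delta_i-\hat\Delta_i).
\end{equation}

Suppose first that $\eps_i\le p_0$. Then $\chi_i\ge\tilde f(\eps_i)-\tilde f(\eps)$ by Proposition \ref{prop:row}(1). We apply \eqref{eq:taylor} at $p=\eps+\hat\Delta_i$. Between this point and $\eps_i$ we have $\tilde f'\ge s(p_0)-m+1\ge1$. This proves \eqref{eq:chi}.

Suppose next that $\eps_i>p_0$. By the choice of labels, all entries of $M_i$ are at most $1-p_0$. Proposition \ref{prop:row}(2) and Lemma \ref{lem:f} give $\chi_i\ge c_0-(\vartheta+2)\eps$. Since $\eps\le e^{-(\vartheta-1)^2/4}$, we have $(17\vartheta+2)\eps\le c_0/2$ for large $T$. Thus $\chi_i\ge16\vartheta\eps+c_0/2$, which implies \eqref{eq:chi}.

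Summing \eqref{eq:chi} and using Lemma \ref{lem:bayes}, we obtain
$$
\sum_i\chi_i\ge(\vartheta-64)\sum_i\hat\Delta_i+\frac{c_0}2\sum_i(\Delta_i-\hat\Delta_i)\ge\frac{c_0}2\Delta .
$$
Together with \eqref{eq:bal}, this gives
$$
\sum_i\M(M_i)-qf(\eps)=\sum_i\chi_i+(m-1)\Delta-\kappa\sum_i\mathcal R_i\ge\Bigl(\frac{c_0}2-C\kappa\Bigr)\Delta .
$$
As $\kappa\le C/\beta$, we can fix $q_1$ so that the last factor is at least $c_0/4$. The claim follows from \eqref{eq:start}.

\smallskip
\textit{Case 2: $q<q_1$.} If $P_\mu(\Omega)\le h_*$, then $P_\mu(\Omega_j)\le2q_1h_*\mu(\Omega_j)$ for all $j$. Since $\beta$ is bounded, Proposition \ref{prop:local} applies with $B=2q_1$ once $\delta$ exceeds an absolute constant.

If $P_\mu(\Omega)>h_*=2P_\mu(V)$, then Gaussian isoperimetry and \eqref{eq:elem} give
$$
P_\mu(\Omega)-P_\mu(V)\ge\frac12P_\mu(\Omega)\ge\frac1{4q}\sum_{i\ne j}I_\gamma(M_{ij})\ge\frac{3\Delta}{16q}.\qedhere
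$$
\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{sec:sharp}

In this section we assume only that $0<t\le\beta+K$. All $o(1)$ terms refer to $q\to\infty$ and are uniform in $t$. The competitor collects the ambiguous central region in a single cell.

\begin{proof}[Proof of Theorem \ref{thm:3}]
Let $A=\{\max_{i\le q}x_i\le\beta\}$, and define
$$
\Omega_j=V_j\setminus A\quad(j<q),\qquad \Omega_q=V_q\cup A .
$$
Put $a=\Phi(t-\beta)$ and $b=r\Phi(-\beta)=o(1)$. Note that $r\varphi(\beta)\le(2\pi)^{-1/2}$. Direct integration gives
$$
\mu(A)=(1-a)\Phi(\beta)^r,\qquad P_\mu(A)\le\varphi(\beta-t)+r\varphi(\beta)\le1 .
$$

Let $j<q$. By symmetry, $q\mu(\Omega_j)=1-\mu(A)\ge e^{-b}(a+b)$. The boundary of $\Omega_j$ consists of one face of $A$ and the graph $\{x_j=y>\beta\}$. The graph contributes to $qP_\mu(\Omega_j)$ the amount
$$
\sqrt2\,\E[(S+z)\varphi(y);y>\beta]\le2\sqrt2\,r\varphi(\beta)(a+b)\le2(a+b).
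$$
Therefore
$$
\frac{P_\mu(\Omega_j)}{\mu(\Omega_j)}\le e^b\Bigl(\frac{\varphi(\beta-t)+r\varphi(\beta)}{a+b}+2\Bigr).
$$
By \eqref{eq:elem}, this is at most $(1+o(1))\beta$. If $t\ge\beta-1$, then $a\ge\Phi(-1)$, and the ratio is bounded by an absolute constant.

For the last cell we have $P_\mu(\Omega_q)\le h_*/q+1$, where $h_*\le\sqrt2\,\E|W|\le C\beta$. Also $\mu(\Omega_q)\ge\mu(A)\ge(1-o(1))\Phi(-K)$. So its ratio is bounded in terms of $K$ alone.

On the other hand, $f(\eps)\ge m\eps$, and $\eps=\Phi(\beta-t)+o(1)$ because $Y-\beta\to0$ in probability. Hence
$$
h_*\ge\bigl(\sqrt2\,\Phi(\beta-t)-o(1)\bigr)\beta .
$$
If $t\le\beta-1$, then $\sqrt2\,\Phi(\beta-t)\ge\sqrt2\,\Phi(1)>1.18$, so $h_*$ exceeds all ratios of $\Omega$ for large $q$. If $\beta-1\le t\le\beta+K$, then $h_*\to\infty$ while all ratios of $\Omega$ stay bounded. In both cases $h_q(\mu)<h_*$.
\end{proof}

\end{document}
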